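\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[authoryear,round]{natbib}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\M}{\mathcal{M}_{+}}
\newcommand{\Q}{\mathcal{Q}}

\title{A short proof of duality for portfolio optimization\\ with a prescribed terminal wealth distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the duality theorem of Guo, Langren\'e, Loeper and Ning for steering a portfolio towards a target wealth distribution. We test the Fokker--Planck equation against finitely many functions, separate a point from a convex set in $\R^{n+1}$, and pass to the limit. No infinite-dimensional duality or minimax theorem is used. The same argument yields a minimizer and allows lower semicontinuous penalties, including an exact terminal constraint.
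\end{abstract}

\section{Introduction}

The portfolio theory of \citet{M52} judges an investment by two moments of its return. \citet{GLLN}, referred to below as GLLN, let the investor name the entire law of terminal wealth. She minimizes a running cost on the drift and variance of her wealth, plus a penalty for missing the target. Their main result (GLLN, Theorem 1) expresses the optimal value as a supremum over smooth functions satisfying a Hamilton--Jacobi--Bellman (HJB) inequality.

This is a stochastic version of the dynamic transport problem of \citet{BB00}, and there are two main routes to such a duality. The first proves that the value is convex and lower semicontinuous in the terminal law, takes its biconjugate, and reaches the HJB equation through stochastic control. See \citet{MT06}, \citet{TT13} and, recently, \citet{HL26}.

The second route applies the Fenchel--Rockafellar theorem in a space of continuous functions. It is taken by \citet{HT19}, \citet{GLW22}, GLLN and, for bounded drift and variance, \citet{CCLR26}. In the present problem it involves four tasks: identifying a conjugate with the integral cost, identifying the penalty with its biconjugate, finding a qualification point, and removing the elements of $C_b^*$ that are not measures. Minimax theorems serve a similar purpose in related problems (\citealp{IMT17}; \citealp{OPS19}).

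Our proof needs none of these four steps, and no dynamic programming. Starting from the dual value $D$, a hyperplane in $\R^{n+1}$ produces measures whose cost is almost at most $D$ and which almost satisfy any $n$ prescribed constraints. A limit of these measures gives an optimal solution. Apart from the hyperplane, the tools are Helly's selection theorem and Jensen's inequality.

The ingredients are classical. Linearizing a control problem by measures on states and controls goes back to \citet{Y69} and \citet{VL78}. For diffusions it is due to \citet{FV89}, the closest antecedent of our approach. The principle that a dual value is the least cost of asymptotically feasible points is due to \citet{D56}, and approximation by finitely many relaxed constraints is studied by \citet{HLL98}. Our contribution is to combine them so that a few explicit test functions handle the unbounded state space, the terminal penalty and the precise function class of GLLN.

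Section \ref{sec:form} states the problem and its hypotheses, and Section \ref{sec:dual} proves the theorem. The appendices only compare our hypotheses with those of GLLN.

\section{Problem Formulation}\label{sec:form}

Put $\E=[0,1]\times\R$ and $\Z=\E\times\R^2$, with points $z=(t,x,b,a)$. We write $\M$ for finite non-negative Borel measures, $\mathcal P(\R)$ for probability measures with finite second moment, and $\eta(g)=\int g\,d\eta$. Convergence of measures is \emph{weak} when tested against bounded continuous functions, and \emph{vague} when tested against compactly supported continuous functions.

For $\phi\in C^{1,2}(\E)$, let $\phi_t=\phi(t,\cdot)$ and let $\|\phi\|$ be the sum of the uniform norms of $\phi$, $\partial_t\phi$, $\partial_x\phi$ and $\partial_{xx}\phi$. As in GLLN, $\phi\in C_b^{1,2}(\E)$ means that $\phi$ is bounded and these three derivatives vanish at infinity. The subspace $C_c^{1,2}(\E)$ consists of the functions that vanish for large $|x|$. Define a function on $\Z$ by
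\[
L\phi(t,x,b,a)\coloneqq\partial_t\phi(t,x)+b\,\partial_x\phi(t,x)+\tfrac12a\,\partial_{xx}\phi(t,x).
\]

\subsection{Portfolio optimization with a target distribution}

Fix an initial law $\rho_0$ and a target $\bar\rho_1$ in $\mathcal P(\R)$. The variables $b$ and $a$ are the drift and variance rate of wealth, and $F:\Z\to[0,+\infty]$ is their running cost. The market allows only $a\ge(b^+)^2/\|\nu_t\|^2$, where $\nu_t$ is the market price of risk, and $F=+\infty$ where this fails. The penalty for ending with law $\eta$ is $C(\eta)=C(\eta,\bar\rho_1)$.

\begin{defn}
A \emph{flow} consists of $\rho\in\M(\E)$, functions $\tilde B,\tilde A\in L^1(\rho)$ and a terminal measure $\rho_1\in\M(\R)$ such that
\begin{equation}\label{eq:FP}
\rho_1(\phi_1)-\rho_0(\phi_0)=\int_\E L\phi(t,x,\tilde B,\tilde A)\,d\rho
\qquad\forall\phi\in C_c^{1,2}(\E).
\end{equation}
Its \emph{transport cost} is $\int_\E F(t,x,\tilde B,\tilde A)\,d\rho$.
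\end{defn}

Equation \eqref{eq:FP} extends to every $\phi$ with $\|\phi\|<\infty$: apply it to $\phi(t,x)\chi(x/k)$, where $\chi\in C_c^\infty(\R)$ equals $1$ near $0$, and let $k\to\infty$ by dominated convergence. It is therefore equation (21) of GLLN, the weak form of
\[
\partial_t\rho+\partial_xB-\tfrac12\partial_{xx}A=0,\qquad \rho(0,\cdot)=\rho_0,\qquad B=\tilde B\rho,\quad A=\tilde A\rho .
\]
Taking $\phi=1$ shows that $\rho_1(\R)=1$. Taking $\phi=\phi(t)$ then shows that the time marginal of $\rho$ is Lebesgue measure.

\begin{problem}\label{prob}
With $\inf\emptyset=+\infty$, find
\[
V(\rho_0,\bar\rho_1)\coloneqq\inf_{\text{flows}}\Bigl\{\int_\E F(t,x,\tilde B,\tilde A)\,d\rho+C(\rho_1)\Bigr\}.
\]
\end{problem}

\subsection{Assumptions}

\begin{assumption}\label{as:F}
The cost $F:\Z\to[0,+\infty]$ is lower semicontinuous, and convex in $(b,a)$. For some $m>1$ and $K>0$,
\begin{equation}\label{eq:coercive}
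|b|^m+|a|^m\le K(1+F)\quad\text{on }\Z.
\end{equation}
\end{assumption}

\begin{assumption}\label{as:C}
The penalty $C:\M(\R)\to[0,+\infty]$ is convex and $C(\bar\rho_1)=0$. If $\rho_1$ is the terminal measure of a flow with finite transport cost and $\eta_n\to\rho_1$ weakly, then $C(\rho_1)\le\liminf_nC(\eta_n)$.
\end{assumption}

Assumption \ref{as:F} is Assumption 3(i)--(ii) of GLLN without strict convexity. The next proposition shows that Assumption \ref{as:C} follows from their Assumptions 2 and 3(iii). We do not need their assumption that the marginals have densities.

\begin{prop}\label{prop:moment}
Let $C:\mathcal P(\R)\to[0,\infty)$ be convex and weakly lower semicontinuous, with $C(\bar\rho_1)=0$. Suppose that $\int(\tilde B^2+|\tilde A|)\,d\rho<\infty$ for every flow with finite transport cost. Then $C$, extended by $+\infty$ to $\M(\R)$, satisfies Assumption \ref{as:C}.
\end{prop}

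The proof is a second moment bound, given in Appendix \ref{app:moment}.

\begin{remark}
GLLN do not spell out the topology for $C$ or the regularity of $F$ in $(t,x)$. We use the weak topology and joint lower semicontinuity, both of which their proof also requires. Indeed, their identity (15), applied to Dirac masses, writes $F$ as a supremum of continuous functions on $\Z$. Their computation of $\alpha^*$ writes $C$ as a supremum of weakly continuous functions. Appendix \ref{app:examples} shows that duality can fail without either property.
\end{remark}

\section{Duality}\label{sec:dual}

We use two standard facts about non-negative measures on closed subsets of Euclidean spaces; see \citet[\S\S30--31]{B01} and \citet[Chapter 6]{K02}.
\begin{itemize}
\item[(H)] A sequence $(\pi_n)$ that is bounded on each compact set has a vaguely convergent subsequence. If $\pi_n\to\pi$ vaguely, then $\pi(g)\le\liminf_n\pi_n(g)$ for every lower semicontinuous $g$ with values in $[0,+\infty]$. If also $\pi_n(1)\to\pi(1)<\infty$, the convergence is weak.
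\item[(J)] Every $\pi\in\M(\Z)$ disintegrates as $\rho(dt,dx)\,\pi_{t,x}(db,da)$, with $\rho$ its marginal on $\E$ and $\pi_{t,x}$ a probability kernel. Jensen's inequality holds for lower semicontinuous convex functions $\R^2\to[0,+\infty]$.
\end{itemize}

\subsection{Linearization}

The conjugate of the penalty is $C^*(r)=\sup_{\eta\in\M(\R)}\{\eta(r)-C(\eta)\}$. For $\pi\in\M(\Z)$ and $\eta\in\M(\R)$, set
\[
J(\pi,\eta)\coloneqq\pi(F)+C(\eta),\qquad \Q\coloneqq\{(\pi,\eta):J(\pi,\eta)<\infty\}.
\]
The function $J$ is convex and non-negative, and $(0,\bar\rho_1)\in\Q$. With $\kappa=K+2$, condition \eqref{eq:coercive} gives
\begin{equation}\label{eq:linear}
|b|+|a|\le\kappa(1+F).
\end{equation}
Hence, for $\phi\in C_b^{1,2}(\E)$, the residual
\[
R_\phi(\pi,\eta)\coloneqq\eta(\phi_1)-\rho_0(\phi_0)-\pi(L\phi)
\]
is finite on $\Q$. It is affine in $(\pi,\eta)$ and linear in $\phi$. Moreover,
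\begin{equation}\label{eq:lagr}
\inf_\Q\,(J+R_\phi)=
\begin{cases}
-C^*(-\phi_1)-\rho_0(\phi_0)&\text{if }L\phi\le F\text{ on }\Z,\\
-\infty&\text{otherwise.}
\end{cases}
\end{equation}
To see this, note that $\pi$ enters only through $\pi(F-L\phi)$. In the first case $\pi=0$ is optimal. In the second, take large multiples of a Dirac mass at a point where $L\phi>F$.

\subsection{Dual Problem}

The condition $L\phi\le F$ on $\Z$ is exactly the HJB inequality
\begin{equation}\label{eq:HJB}
\partial_t\phi+\sup_{a\ge(b^+)^2/\|\nu_t\|^2}\Bigl\{b\,\partial_x\phi+\tfrac12a\,\partial_{xx}\phi-F(t,x,b,a)\Bigr\}\le0\quad\text{on }\E.
\end{equation}
If $\phi$ satisfies it and $\|\phi\|<\infty$, then \eqref{eq:FP} gives, for every flow,
\begin{equation}\label{eq:weak}
-C^*(-\phi_1)-\rho_0(\phi_0)\le C(\rho_1)+\rho_1(\phi_1)-\rho_0(\phi_0)\le C(\rho_1)+\int_\E F(t,x,\tilde B,\tilde A)\,d\rho .
\end{equation}
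The theorem says that these lower bounds are sharp.

\begin{thm}[Duality]\label{thm}
Under Assumptions \ref{as:F} and \ref{as:C},
\begin{equation}\label{eq:dual}
V(\rho_0,\bar\rho_1)=\sup\Bigl\{-C^*(-\phi_1)-\int_\R\phi_0\,d\rho_0\ :\ \phi\in C_b^{1,2}(\E)\text{ satisfies \eqref{eq:HJB}}\Bigr\}.
\end{equation}
If this value is finite, Problem \ref{prob} has a minimizer.
\end{thm}

\begin{proof}
Let $D$ be the supremum. The choice $\phi=0$ and \eqref{eq:weak} give $0\le D\le V$. It suffices to assume $D<\infty$ and find a flow of total cost at most $D$.

\medskip\noindent\emph{Step 1: separation.} Let $\psi^1,\psi^2,\dots$ be any sequence in $C_b^{1,2}(\E)$. We claim that for each $n$ there is $(\pi_n,\eta_n)\in\Q$ with
\begin{equation}\label{eq:approx}
J(\pi_n,\eta_n)\le D+\tfrac1n,\qquad |R_{\psi^k}(\pi_n,\eta_n)|\le\tfrac1n\quad(1\le k\le n).
\end{equation}
If not, the point $(D,0,\dots,0)$ lies at positive distance from the non-empty convex set
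\[
\bigl\{(s,R_{\psi^1}(q),\dots,R_{\psi^n}(q)):q\in\Q,\ s\ge J(q)\bigr\}\subset\R^{n+1}.
\]
A strictly separating hyperplane gives $\lambda\in\R$ and a linear combination $\psi$ of $\psi^1,\dots,\psi^n$ such that
\[
\lambda(s-D)+R_\psi(q)\ge1\qquad\text{for all }q\in\Q,\ s\ge J(q).
\]
Letting $s\to\infty$ shows that $\lambda\ge0$. Choose $\varepsilon>0$ with $\varepsilon D\le\frac12$. As $J\ge0$, we get $(\lambda+\varepsilon)(J-D)+R_\psi\ge\frac12$ on $\Q$. So $\phi=\psi/(\lambda+\varepsilon)$ has $\inf_\Q(J+R_\phi)>D$, which contradicts \eqref{eq:lagr}.

\medskip\noindent\emph{Step 2: compactness.} Let $w_j(x)=(1+x^2/j^2)^{-1}$ for integers $j\ge1$. Apply Step 1 to a sequence that lists the constant $1$, the functions $t\,w_j(x)$, and a countable $\|\cdot\|$-dense subset of $C_c^{1,2}(\E)$. Such a subset exists because this space embeds isometrically in the separable space $C_0(\E)^4$.

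The test function $1$ gives $\eta_n(\R)\to1$. The functions $tw_j$ control $\pi_n$, as follows. With $y=x/j$,
\begin{equation}\label{eq:w}
|w_j'|=\frac{2|y|}{j(1+y^2)}\,w_j\le\frac{w_j}{j},\qquad
\tfrac12|w_j''|=\frac{|3y^2-1|}{j^2(1+y^2)^2}\,w_j\le\frac{w_j}{j^2}.
\end{equation}
For $j\ge2\kappa$, using \eqref{eq:linear} and $w_j\le1$, we obtain
\[
L(tw_j)\ge w_j-\frac{\kappa}{j}\,w_j(1+F)\ge\tfrac12(w_j-F).
\]
By \eqref{eq:approx}, $\pi_n(L(tw_j))=\eta_n(w_j)+o(1)\le1+o(1)$. Therefore $\limsup_n\pi_n(w_j)\le D+2$.

Since $w_j$ is positive and continuous, (H) gives a subsequence along which $\pi_n\to\pi$ and $\eta_n\to\eta$ vaguely. It also gives $\eta(\R)\le1$, $\pi(F)\le D$ and $\pi(w_j)\le D+2$ for all $j\ge2\kappa$. As $w_j\uparrow1$, the measure $\pi$ is finite. By \eqref{eq:linear}, $\pi(|b|+|a|)<\infty$.

\medskip\noindent\emph{Step 3: the optimal flow.} Let $\phi\in C_c^{1,2}(\E)$ and $\varepsilon>0$. The continuous function $L\phi$ vanishes for large $|x|$ and grows at most linearly in $(b,a)$. By \eqref{eq:coercive}, $|L\phi|\le\varepsilon F$ outside a compact set. Multiplying $L\phi$ by a cutoff gives $g\in C_c(\Z)$ with $|L\phi-g|\le\varepsilon F$ everywhere, so
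\[
\limsup_n|\pi_n(L\phi)-\pi(L\phi)|\le2\varepsilon D.
\]
Thus $R_\phi(\pi_n,\eta_n)\to R_\phi(\pi,\eta)$. By \eqref{eq:approx}, $R_\phi(\pi,\eta)=0$ on a dense subset of $C_c^{1,2}(\E)$. It then vanishes on the whole space, being $\|\cdot\|$-continuous in $\phi$.

Disintegrate $\pi$ as in (J), and let $(\tilde B,\tilde A)(t,x)$ be the mean of $\pi_{t,x}$. These functions belong to $L^1(\rho)$. Since $L\phi$ is affine in $(b,a)$, the identity $R_\phi(\pi,\eta)=0$ is \eqref{eq:FP} with $\rho_1=\eta$. We have obtained a flow, and by Jensen's inequality its transport cost is at most $\pi(F)$. Every flow has $\rho_1(\R)=1$, so $\eta_n\to\rho_1$ weakly by (H). Assumption \ref{as:C} and \eqref{eq:approx} now yield
\[
\int_\E F(t,x,\tilde B,\tilde A)\,d\rho+C(\rho_1)\le\liminf_n\pi_n(F)+\liminf_nC(\eta_n)\le D.\qedhere
\]
\end{proof}

By \eqref{eq:weak}, the supremum in \eqref{eq:dual} is unchanged if the derivatives of $\phi$ are only required to be bounded. The exact terminal constraint, which GLLN treat by a second application of the Fenchel--Rockafellar theorem, is a special case of Theorem \ref{thm}.

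\begin{cor}
Under Assumption \ref{as:F}, the infimum of the transport cost over flows with $\rho_1=\bar\rho_1$ equals the supremum of $\bar\rho_1(\phi_1)-\rho_0(\phi_0)$ over $\phi\in C_b^{1,2}(\E)$ satisfying \eqref{eq:HJB}.
\end{cor}

\begin{proof}
Let $C$ be $0$ at $\bar\rho_1$ and $+\infty$ elsewhere. It is convex and weakly lower semicontinuous, and $-C^*(-\phi_1)=\bar\rho_1(\phi_1)$.
\end{proof}

\section{Conclusion}

The duality theorem of GLLN and the existence of an optimal flow follow from finite-dimensional separation and one passage to the limit. The proof uses no regularity of the Hamiltonian, no strict convexity and no strictly feasible dual point, and the penalty need only be lower semicontinuous. The further reformulation of the dual through viscosity solutions, stated in the corollaries of GLLN, is a separate matter that we have not addressed.

\appendix
\section{Appendices}

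\subsection{Proof of Proposition \ref{prop:moment}}\label{app:moment}

The extension of $C$ is convex, and weakly lower semicontinuous at each point of $\mathcal P(\R)$. So we only need $\rho_1(x^2)<\infty$ for flows with finite transport cost. Let $g=x^2w_j=j^2(1-w_j)$. Then $(g')^2=4x^2w_j^4\le4g$, whence $bg'\le b^2+g$. Also $|g''|\le2$ by \eqref{eq:w}. Thus $L(e^{-t}g)\le b^2+|a|$. Using $\phi=e^{-t}g$ in \eqref{eq:FP} and letting $j\to\infty$ gives
\begin{equation}\label{eq:moment}
e^{-1}\rho_1(x^2)\le\rho_0(x^2)+\int_\E(\tilde B^2+|\tilde A|)\,d\rho<\infty .
\end{equation}
\hfill$\square$

\subsection{The semicontinuity hypotheses}\label{app:examples}

Take $\|\nu_t\|=1$, and let $F_0=b^2+a^2$ where $a\ge(b^+)^2$ and $F_0=+\infty$ elsewhere. Let $\rho_0$ be the standard Gaussian law. On $\mathcal P(\R)$, let $\Delta(\eta)\in[0,2]$ be the supremum of $\eta(g)-\bar\rho_1(g)$ over $1$-Lipschitz functions with $|g|\le1$. As before, $D$ is the supremum in \eqref{eq:dual}.

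\emph{Lower semicontinuity of $F$ in $(b,a)$ alone is not enough.} Take $F=F_0+\mathbf 1_{\{t\notin\mathbb Q\}}$, $\bar\rho_1=\rho_0$ and $C=\Delta$. The time marginal of a flow is Lebesgue measure, so $V\ge1$. Setting $b=a=0$ in \eqref{eq:HJB} gives $\partial_t\phi\le0$ at rational times, and so everywhere. The dual objective is then at most $C(\rho_0)+\rho_0(\phi_1-\phi_0)\le0$. Hence $D=0$.

\emph{Continuity of $C$ for the $2$-Wasserstein distance is not enough.} Take $F=F_0$, let $\bar\rho_1$ be the centred Gaussian law of variance $10$, and put $C(\eta)=|\eta(x^2)-10|+\frac14\Delta(\eta)$. By \eqref{eq:moment}, a flow with transport cost at most $1$ has $\rho_1(x^2)\le3e<9$. Hence $V\ge1$. Now let $\eta_n=(1-\frac1n)\rho_0+\frac1n\gamma_n$, with $\gamma_n$ centred Gaussian of variance $9n+1$. Then $\eta_n\to\rho_0$ weakly and $C(\eta_n)\le\frac12$. Again \eqref{eq:HJB} forces $\phi_1\le\phi_0$, so the dual objective is at most $\frac12+\lim_n\eta_n(\phi_1)-\rho_0(\phi_0)\le\frac12$. Hence $D\le\frac12$.

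\end{document}
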